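# The limits of compressed screening for dense differential correlation modules, with and without feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed spectral screening searches for differentially correlated genes using about $np$ entries of each of two $p\times p$ sample correlation matrices. We ask how far one of the two data sets can be compressed by any method. Two sites share a random seed and hold $n$ observations each, where $C\log p\le n\le p$. Their correlation matrices are unrestricted, except that they differ only within a module of at most $m$ genes, each of which has at least $\gamma m$ correlations changed by at least $\theta$. For fixed $\gamma,\theta\le1/8$ and $6\le m\le p$, we determine the number of bits needed to find the module, up to powers of $\log p$. It is $m+p/n$ for a single message and $m+p/(mn)$ for an interactive exchange. Thus a larger module does not permit a smaller one-way summary, although a reply of $O(\log^2p)$ bits can save a polynomial factor. The lower bounds hold for Gaussian data, even when only approximate recovery is required. The upper bounds give exact recovery in polynomial time, for Pearson correlations of sub-Gaussian data and Spearman correlations of continuous data.

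## 1 Introduction

### 1.1 Differential correlation analysis under compression

Differential correlation analysis compares two groups of subjects in order to find genes whose co-expression has changed. Tests and estimators are well developed when all correlations are available (Cai, Liu and Xia, 2013; Cai and Zhang, 2016). Li, Tang and Chatrath (2021) considered problems too large for that. Their model has two distinctive features: the correlation structure common to both groups is unrestricted, and the difference is concentrated in a small dense block. Their method, compressed spectral screening (CSS), keeps a random sample of the matrix entries. With $p$ genes and $n$ observations per group, the recommended sampling rate retains on the order of $np$ numbers.

General sketching methods already do better. For a fixed effect size, the inner product sketches of Kushilevitz, Ostrovsky and Rabani (2000) and Alon and Klartag (2017) describe a correlation matrix in $O(p\log p)$ bits. This is optimal for a receiver who has no data. A receiver who holds the second sample can subtract linear sketches (Charikar, Chen and Farach-Colton, 2004; Pagh, 2013), but the sketch must then absorb the sampling noise in every entry it covers. For a module of $m$ genes it suffices to cover about $p/m$ random rows, which leads to a size of roughly $m+p^2/(mn)$.

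The closest earlier problem is two-party closeness testing of discrete distributions. Andoni, Malkin and Nosatzki (2019) showed that its communication cost falls as the sample size grows. Communication limits for correlations have also been studied when the sites observe different variables on the same subjects (Hadar et al., 2019; Rahmani, Yassaee and Aref, 2025; Tan and Han, 2026). In our problem each site can estimate its own matrix, and the cost comes from cancelling an unknown common background.

We make two contributions. Suppose that each differential gene has at least $\gamma m$ correlations changed by at least $\theta$, with $\gamma$ and $\theta$ fixed, and that $C\log p\le n\le p$. Up to logarithmic factors:

1. **The smallest one-way summary has $m+p/n$ bits.** The lower bound holds for approximate recovery in a Gaussian spiked model. The upper bound needs no sparsity or eigenvalue condition on the background.
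2. **With interaction the cost is $m+p/(mn)$ bits.** One short reply attains this rate, and further rounds cannot improve it.

To our knowledge, neither rate was known. Our theorems also allow $\theta\to0$ under stated conditions, but then leave a gap of up to $\theta^{-2}$. The sites share randomness throughout, and the receiving site may use all of its own data.

Several tools are borrowed. The lower bounds use the Fisher information inequality of Barnes, Han and Özgür (2020) and the Hellinger argument of Bar-Yossef et al. (2004). The benefit of a short reply is analogous to Orlitsky's (1990) league problem. Our main algorithm obtains stability through regularization (Bousquet and Elisseeff, 2002), using the matrix entropy familiar from online matrix prediction (Hazan, Kale and Shalev-Shwartz, 2012).

### 1.2 Motivating example

Li, Tang and Chatrath compare tumor samples from one repository with normal samples from another. Suppose that the first repository wishes to publish a summary against which any later cohort can be screened. Its data contain many modules, and it does not know which one will be missing from the later cohort. The summary must therefore be sensitive to the membership of every gene, which costs about $1/n$ bits per gene. If the later analyst can reply, the first message only needs to be sensitive to a few genes per module. The membership of the relevant module can be sent afterwards.

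**Organization of the paper.** Section 2 describes the algorithms, and Section 3 their tuning and computation. Section 4 states the bounds. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Methodology

**Notations.** Let $[p]=\{1,\dots,p\}$ and $L=\log p$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral, Frobenius and maximum entry norms. We also use $\|A\|_r=(\sum_{ij}|A_{ij}|^r)^{1/r}$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. A correlation matrix is a positive semidefinite matrix with unit diagonal.

Sites 1 and 2 hold independent samples, each of $n$ i.i.d. observations. The population correlation matrices are $\Sigma_1,\Sigma_2$, and the sample correlation matrices are $\hat\Sigma_1,\hat\Sigma_2$. Put
$$D=\Sigma_1-\Sigma_2,\qquad \mathcal G=\{i:D_{i\cdot}\ne0\}.$$
We call $j$ a *partner* of $i$ if $|D_{ij}|\ge\theta$.

The sites share a random seed $R$, independent of the data, which supplies all randomization. They exchange bits according to a protocol, and Site 2 reports a set $\hat{\mathcal G}$. The *cost* $b$ is the worst-case total number of bits. Given $R$, the transcript $\Pi$ therefore takes at most $2^b$ values. A protocol is *one-way* if only Site 1 sends bits. CSS, with entries stored to finite precision, is a one-way protocol.

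The algorithms use a working precision and a noise level,
$$\eta=\theta/12,\qquad \epsilon=C_0\sqrt{L/n},$$
where $C_0$ is given in Assumption 1. The constants $C_1,\dots,C_4$ are sufficiently large absolute constants.

### 2.1 A stable spectral summary

Consider a subset of $q\le p$ genes. Even if the populations agree on it, the two sample matrices may differ by $q^2/n$ in squared Frobenius norm. We replace each by a nearby matrix whose square root is much more stable. For a $q\times q$ correlation matrix $A$, let $H(A)$ minimize
$$F_A(H)=\operatorname{tr}(H\log H)+\frac{2qL}{\eta^2}\|H-A\|_{2L}^2 \tag{1}$$
over correlation matrices, up to an additive error $\eta^2$.

Lemma 1 shows that $H(A)$ is within $\eta$ of $A$ in every entry. It also shows that an entrywise perturbation of size $\epsilon$ moves $H(A)^{1/2}$, in squared Frobenius norm, by at most
$$\Gamma_q=4\eta^2+30qL^2\epsilon^2/\eta^2.$$
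This bound is linear in $q$, so a short sketch of the square root is enough.

**Algorithm 1** (Panel test). Given a nonempty set $T$ of $q$ genes, let $A=(\hat\Sigma_1)_{T,T}$ and $B=(\hat\Sigma_2)_{T,T}$. Set $k=\lceil C_1L/\eta^2\rceil$ and $M=\lceil C_2\Gamma_qkL\rceil$. Draw independent uniform matrices $\Phi\in\{\pm k^{-1/2}\}^{q\times k}$ and $Z_1,\dots,Z_{2M}\in\{\pm1\}^{q\times k}$.

1. The sites compute $U_1=H(A)^{1/2}\Phi$ and $U_2=H(B)^{1/2}\Phi$, respectively.
2. Site 1 rounds each $\langle Z_t,U_1\rangle$ to an adjacent multiple of $\eta$, independently and without bias. It sends the results $y_t$.
3. Site 2 computes $d_t=y_t-\langle Z_t,U_2\rangle$ and
$$\hat v=\frac1M\sum_{t\le M}d_t^2,\qquad U'=U_2+\frac1M\sum_{t\le M}d_tZ_t,\qquad U''=U_2+\frac1M\sum_{t>M}d_tZ_t.$$
4. The panel is *positive* if $\hat v>6\Gamma_q$ or $\|U'U''^T-B\|_{\max}>\theta/2$. Otherwise it is *negative*.

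### 2.2 Screening by random panels

The diagonal of $D$ is zero, so the populations agree on any panel containing at most one differential gene. This suggests a group testing scheme.

**Algorithm 2** (`PanelScreen`$(V,s,\kappa)$). Given a gene set $V$, a size bound $s\ge1$ and a density $\kappa\le1$, set $\alpha=\kappa/(4s)$ and $N=\lceil C_3L/(\alpha\kappa^2)\rceil$.

1. Form $N$ panels, placing each gene of $V$ in each panel independently with probability $\alpha$. Return $\emptyset$ if their total size exceeds $2N\alpha|V|$.
2. Apply Algorithm 1 to every nonempty panel.
3. Return the genes that belong to at least $N\alpha\kappa^2/16$ positive panels.

This protocol is one-way.

### 2.3 Screening with feedback

A dense module can be located from a small random subset of the genes. The remaining task is to compare a few rows of the two matrices. We encode those rows by forward stagewise regression (see Efron et al., 2004), which uses a number of steps independent of $p$.

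**Algorithm 3** (Screening with one reply). Set $\rho=\min\{1,C_4L/(\gamma m)\}$ and $s=\min\{m,2\rho m\}$.

1. Include each gene in $V$ independently with probability $\rho$. Return $\emptyset$ if $|V|>2\rho p$. Otherwise run `PanelScreen`$(V,s,\gamma/4)$, and call the selected genes *anchors*.
2. Site 2 sends the list of anchors. If there are more than $s$, it sends an empty list.
3. Draw $\lceil3L\rceil$ partitions of $[p]$, each assigning the genes independently and uniformly to $3m$ classes. For every class $T$ of every partition, and every anchor $a$, Site 1 does the following.
   - Start with $w=0\in\mathbb R^p$.
   - While some $j\in T$ has $|(\hat\Sigma_1(e_a-w))_j|>\eta$, add $\eta\operatorname{sign}\{(\hat\Sigma_1(e_a-w))_j\}$ to $w_j$.
   - Send the signed indices of these steps.
4. Site 2 selects $i$ if $|(\hat\Sigma_2(e_a-w))_i|>\theta/2$ for some anchor $a$ and some class $T\ni i$, with the corresponding $w$.

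## 3 Practical considerations: tuning and computation

The algorithms take $m,\theta,\gamma$ and $C_0$ as inputs. Problem (1) is convex and only needs to be solved to inverse polynomial accuracy. Algorithms 1–3 therefore run in time polynomial in $p$ under the conditions of Section 4. A panel in `PanelScreen`$([p],m,\gamma)$ contains about $\gamma p/(4m)$ genes, and the panels can be processed separately.

Our aim is to determine the size of the summary. We do not claim that these algorithms are faster than CSS. The logarithmic factors have not been optimized, and they would dominate at the dimensions of current expression data.

## 4 Theoretical properties

Throughout, $p$ is sufficiently large and
$$6\le m\le p,\qquad n\le p,\qquad 0<\theta\le1/8,$$
with $\gamma\in(0,1/8]$ fixed. Positive constants $c$ and $C$ may depend on $\gamma$ and $C_0$.

**Assumption 1** (Entrywise accuracy). For a constant $C_0\ge1$, with probability at least $1-1/p$, both sample correlation matrices satisfy $\|\hat\Sigma_j-\Sigma_j\|_{\max}\le\epsilon/2$.

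For $n\ge CL$, this holds for Pearson correlations when the standardized coordinates are uniformly sub-Gaussian, by Bernstein's inequality. It holds for Spearman correlations with continuous marginals, by Hoeffding's inequality for U-statistics (see Liu et al., 2012).

**Assumption 2** (Dense module). We have $|\mathcal G|\le m$, and every gene in $\mathcal G$ has at least $\gamma m$ partners. The case $\mathcal G=\emptyset$ is allowed.

The rank and incoherence conditions of Li, Tang and Chatrath imply Assumption 2. They assume $D=U\Lambda U^T$ has rank $K$ and smallest nonzero eigenvalue $\lambda_K$ in magnitude, with $K/(\mu m)\le\|U_{i\cdot}\|^2\le\mu K/m$ on a module of size $m$. For $i\in\mathcal G$ this gives
$$\|D_{i\cdot}\|^2\ge\frac{\lambda_K^2K}{\mu m},\qquad D_{ij}^2\le\frac{\mu K}{m}\|D_{i\cdot}\|^2.$$
Entries with $D_{ij}^2<\|D_{i\cdot}\|^2/(2m)$ carry at most half of the squared row norm. Hence Assumption 2 holds for any $\gamma\le1/(2\mu K)$ and $\theta\le|\lambda_K|\sqrt{K/(2\mu)}/m$.

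The lower bounds require only a modest level of performance.

**Definition 1.** A protocol is *accurate* if $\mathbb E|\hat{\mathcal G}\triangle\mathcal G|\le m/30$ for every pair of Gaussian populations whose Pearson correlation matrices satisfy Assumption 2.

**Theorem 1** (Limit of one-way compression). *If $n\ge L$, every accurate one-way protocol has cost at least*
$$c\Big(m+\frac{p}{n\theta^2}\Big).$$

The proof uses covariance matrices that are block diagonal with one spike per block. They differ in one block, where they equal $I+vv^T$ and $I+uu^T$. As in the simulations of Li, Tang and Chatrath, the covariance difference has rank two, and $D$ is a rank-two matrix with its diagonal removed.

The next theorem gives the corresponding upper bounds. Its second part removes all conditions on the pattern of differences.

**Theorem 2** (Strong consistency from one message). *Suppose Assumption 1 holds and $n\ge CL/\theta^2$.*

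*(a) Under Assumption 2,* `PanelScreen`$([p],m,\gamma)$ *returns $\mathcal G$ with probability at least $1-2/p$. Its cost is at most*
$$C\Big(mL^4+\frac{pL^7}{n\theta^4}\Big).$$

*(b) Suppose only that $|\mathcal G|\le m$. There is a one-way protocol, running in exponential time, that returns $\tilde D$ with $\|\tilde D-D\|_{\max}\le\theta/3$ with probability at least $1-2/p$. Its cost is at most*
$$C\Big(\frac{mL^3}{\theta^2}+\frac{pL^4}{n\theta^4}\Big).$$

We now allow Site 2 to reply.

**Theorem 3** (Strong consistency with feedback). *Under Assumptions 1 and 2, if $n\ge CL/\theta^4$, Algorithm 3 returns $\mathcal G$ with probability at least $1-2/p$. Site 2 sends at most $CL^2$ bits, and the total cost is at most*
$$CL^8\Big(\frac m{\theta^2}+\frac{p}{mn\theta^4}\Big).$$

**Theorem 4** (Limit of interactive compression). *Every accurate protocol, with any number of rounds, has cost at least $m/10$. If $n\ge CL/\theta^2$ and $m\le\theta^2p$, its cost is also at least*
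$$\frac{cp}{mn\theta^4}.$$

**Corollary 1** (Fixed effect size). *Fix $\theta$ and $\gamma$, and let $C'\log p\le n\le p$ with $C'$ sufficiently large. Up to factors of $O(\log^8p)$, the least cost of an accurate protocol is $m+p/n$ without feedback and $m+p/(mn)$ with feedback. Both rates are attained in polynomial time, with exact recovery with probability at least $1-2/p$.*

To see that the algorithms are accurate, replace any output of more than $m$ genes by $\emptyset$. The expected loss is then at most $4m/p$. The restriction $m\le\theta^2p$ in Theorem 4 is harmless here, since otherwise $p/(mn)=O(1)$.

For an illustration, take $n=m=p^{1/3}$ and ignore logarithmic factors.

| Method | Size |
|---|---|
| CSS at its recommended sampling rate | $p^{4/3}$ |
| Inner product sketch | $p$ |
| Optimal one-way summary | $p^{2/3}$ |
| Optimal interactive exchange | $p^{1/3}$ |

Changing the sampling rate of CSS cannot close this gap. The proof of Theorem 1 shows that any accurate summary consisting of matrix entries at data-independent positions contains at least $p/24$ entries on average.

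## 5 Discussion

A dense module changes about $m^2$ correlations, so one might expect it to survive heavier compression as $m$ grows. For one-way summaries and a fixed effect size, it does not. By Theorems 1 and 2(b), approximately recovering a dense module costs as much, up to logarithms, as estimating an arbitrary difference on $m$ genes entry by entry. Density becomes useful once the receiver can reply.

Three questions remain. First, our bounds leave a factor of up to $\theta^{-2}$ when $\theta\to0$, and Theorem 3 needs the stronger condition $n\gtrsim L/\theta^4$. Second, we do not know a polynomial-time version of Theorem 2(b). Third, CSS compresses both groups, whereas our algorithms use the second sample correlation matrix in full. The lower bounds apply when both groups are compressed, but we do not know whether they can be attained in that setting.

## Appendix A Proofs

The supporting lemmas follow the proofs of the theorems. We use the squared Hellinger distance $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, which satisfies $\mathrm{TV}(P,Q)^2\le2d_H^2(P,Q)$.

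In the upper bounds we fix data satisfying the event in Assumption 1. The conditions on $n$ give $\epsilon\le\eta$ in Theorem 2 and $\epsilon\le\eta^2$ in Theorem 3. In both cases $L/\eta^2\le p$.

### Proof of Theorem 1

*Construction.* Put $\ell=\lfloor m/3\rfloor$ and $\tau=2\theta$. Since $m\ge6$, we have $\ell\ge m/4$ and $\ell-1\ge m/8$. Form $J=\lfloor p/(3\ell)\rfloor$ disjoint groups, so that $J\ell\ge p/6$. Each group has $\ell$ *core* genes, $\ell$ *reserve* genes and $\ell$ *satellites*. The remaining genes are independent standard normals at both sites.

Give each satellite $i$ a parameter $t_i\in[0,\tau]$. At Site 1 the groups are independent and centered Gaussian. Each has covariance $I+vv^T$, where
$$v_i=\begin{cases}1&\text{on the core},\\0&\text{on the reserve},\\t_i&\text{on the satellites}.\end{cases}$$
In instance $(t,g)$, Site 2 has the same distribution except in group $g$. There its covariance is $I+uu^T$, where $u_i=1$ on the reserve and on satellites with $0<t_i<\tau$, and $u_i=0$ otherwise.

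The off-diagonal correlations of $I+vv^T$ are $v_iv_j/\sqrt{(1+v_i^2)(1+v_j^2)}$. In group $g$ it follows that:

- $|D_{ij}|=1/2$ for two core genes, for two reserve genes, and for a reserve gene and a satellite with $0<t_i<\tau$;
- $D_{ij}\ge\tau/2=\theta$ for a core gene and a satellite with $t_i=\tau$;
- $D_{i\cdot}=0$ for a satellite with $t_i=0$.

Thus every instance satisfies Assumption 2.

*The message must be sensitive to a typical satellite.* Draw the $t_i$ independently from
$$\nu=\tfrac13\delta_0+\tfrac13\delta_\tau+\tfrac13\mathrm{Unif}[0,\tau].$$
Let $P_t$ be the law of $(R,\Pi)$. Because the protocol is one-way, $P_t$ does not depend on $g$. With the other coordinates fixed, let $\mathrm{TV}_i$ be the total variation distance between the laws at $t_i=0$ and $t_i=\tau$.

Let $i$ be a satellite of group $g$. The data of Site 2 have the same law at these two endpoints, but $i\in\mathcal G$ at exactly one of them. The two probabilities of misclassifying $i$ therefore sum to at least $1-\mathrm{TV}_i$. Accuracy gives, for every $g$,
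$$\frac13\sum_{i\text{ satellite of }g}\mathbb E_\nu(1-\mathrm{TV}_i)\le\frac m{30}\le\frac{2\ell}{15}.$$
Summing over $g$ and applying Cauchy–Schwarz, we obtain
$$\sum_i\mathbb E_\nu\mathrm{TV}_i\ge\frac{J\ell}2,\qquad\sum_i\mathbb E_\nu\mathrm{TV}_i^2\ge\frac{J\ell}4. \tag{2}$$

Let $I_i(t)$ be the Fisher information of $P_t$ for $t_i$. Lemma 4(a) gives $\mathrm{TV}_i^2\le(\tau/4)\int_0^\tau I_i\,dt_i$. Keeping only the uniform component of $\nu$ in coordinate $i$ yields
$$\sum_i\mathbb E_\nu I_i\ge\frac4{3\tau^2}\sum_i\mathbb E_\nu\mathrm{TV}_i^2\ge\frac p{72\theta^2}. \tag{3}$$

*A short message has little total sensitivity.* Write the $n$ observations of gene $i$ in group $g$ at Site 1 as $v_if_g+\xi_i$. Here the $f_g$ and $\xi_i$ are independent $N(0,I_n)$ vectors. Include the factors $f=(f_g)$ in the underlying data. The score for $t_i$ is then $s_i=\langle f_g,\xi_i\rangle$.

Given $(f,R)$, the vector $s=(s_i)$ is centered Gaussian with covariance at most $\max_g\|f_g\|^2I$. Jensen's inequality and Lemma 4(b) show that, for every $t$,
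$$\sum_iI_i(t)=\mathbb E\|\mathbb E[s\mid R,\Pi]\|^2\le\mathbb E\|\mathbb E[s\mid f,R,\Pi]\|^2\le2b\,\mathbb E\max_g\|f_g\|^2\le Cb(n+L).$$
Together with (3) and $n\ge L$, this proves $b\ge cp/(n\theta^2)$.

*The term $m$.* This step applies to interactive protocols as well. Fix $g=1$ and the parameters of the other groups. Draw the $\ell$ parameters of group 1 independently and uniformly from $\{0,\tau\}$. The seed and the data of Site 2 are independent of these parameters, so everything Site 2 sees contains at most $b$ bits of information about them.

The output determines the parameters with average error probability at most $2/15$. Let $h_2$ be the binary entropy in bits. Coordinatewise Fano's inequality and concavity of $h_2$ give
$$b\ge\ell\{1-h_2(2/15)\}\ge m/10. \tag{4}$$
This proves the theorem.

Finally, suppose the summary consists of entries at positions determined by $R$. Then $\mathrm{TV}_i$ is at most the probability that some selected entry involves gene $i$. Each entry involves at most two genes. By (2), the expected number of entries is at least $J\ell/4\ge p/24$. ∎

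### Proof of Theorem 2

Part (a) is Lemma 3 with $V=[p]$, $s=m$ and $\kappa=\gamma$.

For part (b), Site 1 describes $A=\hat\Sigma_1$ by a random sequence of corrections that Site 2 can largely predict. The construction combines specialist predictors (Freund et al., 1997) with the median and random selection rules used in private data release (Roth and Roughgarden, 2010; Hardt, Ligett and McSherry, 2012). The transmission step is correlated sampling, as in Braverman and Rao (2014).

*Corrections.* Let $\mathcal N(s,\delta)$ be the nets of Lemma 5. A *candidate* is a pair $(S,W)$ with $S\subseteq[p]$, $|S|\ge2$ and $W\in\mathcal N(|S|,\eta)$, indexed by $S$. Its initial weight is $p^{-2|S|}/|\mathcal N(|S|,\eta)|$. These weights sum to at most one.

For a pair $e$ of distinct genes, let $Y_e$ be a weighted median of $W_e$ over the candidates with $e\subseteq S$. Use a fixed rule for ties, and set $Y_e=0$ if their total weight is zero. A *correction* $(e,\sigma)$, with $\sigma=\pm1$, acts only on these candidates. It doubles the weight of those with $\sigma(W_e-Y_e)>0$ and sets the other weights to zero. The total weight cannot increase.

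Call the correction *valid* if $\sigma(A_e-Y_e)>\eta$. For each $S$, some candidate on $S$ is within $\eta$ of $A$ on all pairs in $S$. Its weight doubles at every valid correction inside $S$. Consequently, a sequence of valid corrections has at most
$$\Lambda(|S|):=C|S|L/\eta^2 \tag{5}$$
corrections inside $S$, simultaneously for every $S$.

*A random sequence.* Put $\beta=8L/\eta$ and $N_0=\lfloor\Lambda(p)\rfloor+1$. Define a law $P_A$ on sequences $\omega$ of at most $N_0$ moves. Each move is either a correction or a final stop. Its probability is proportional to the exponential of its score. The score is $\beta\sigma(A_e-Y_e)$ for the correction $(e,\sigma)$ and $2\beta\eta$ for stopping. This definition makes sense for any symmetric matrix in place of $A$.

At any step, each invalid correction has probability at most $e^{-\beta\eta}=p^{-8}$. The same bound applies to stopping while some $|A_e-Y_e|>3\eta$. Since $N_0\le Cp^2$, neither event ever occurs, except with probability $O(p^{-4})$. Outside that exceptional event, (5) forces a stop within $N_0$ moves, and the final medians satisfy
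$$\max_e|Y_e-A_e|\le3\eta. \tag{6}$$

*Prediction by Site 2.* Consider all matrices obtained from $\hat\Sigma_2$ by replacing an $m\times m$ principal block with a member of $\mathcal N(m,1/(2\beta))$. The logarithm of their number is at most $CmL^3/\eta^2$. Let $Q$ be the uniform mixture of their laws on sequences. Site 2 can compute $Q$.

Fix $S\supseteq\mathcal G$ of size $m$. One of these matrices, say $A'$, is within $1/(2\beta)$ of $A$ on pairs inside $S$ and within $\epsilon$ on all other pairs.

Given a common history, let $u(x)$ be the score of move $x$ under $A$ minus its score under $A'$. Let $\chi(x)$ indicate a correction inside $S$. Then $|u|\le1/2$ when $\chi=1$, and $|u|\le\beta\epsilon$ otherwise. With expectations over the next move under $P_A$, the one-step likelihood ratio is $e^{u(x)}\mathbb Ee^{-u}$. Therefore
$$\mathbb E\Big[\frac{P_A(x)}{P_{A'}(x)}e^{-2\chi}\Big]=\mathbb Ee^{u-2\chi}\,\mathbb Ee^{-u}\le\Big(\mathbb E\frac{e^{u-2\chi}+e^{-u}}2\Big)^2\le e^{\beta^2\epsilon^2}.$$
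The last step uses $(e^{-3/2}+e^{1/2})/2<1$ and $\cosh z\le e^{z^2/2}$.

Iterate this bound and apply Markov's inequality. With probability at least $1-p^{-2}$,
$$\log\frac{P_A(\omega)}{P_{A'}(\omega)}\le N_0\beta^2\epsilon^2+2\sum_{x\in\omega}\chi(x)+2L.$$
By (5) and the size of the mixture, with probability $1-O(p^{-2})$,
$$\log\frac{P_A(\omega)}{Q(\omega)}\le\Lambda_*:=C\Big(\frac{mL^3}{\theta^2}+\frac{pL^4}{n\theta^4}\Big).$$

*Transmission.* Use the seed to attach to each possible sequence an independent standard exponential variable $\zeta_\omega$ and an independent uniform $b$-bit label. Site 1 sends the label of
$$\omega^*=\arg\min_\omega\zeta_\omega/P_A(\omega).$$
This sequence has law $P_A$, and the minimum is standard exponential. Thus, with probability $1-O(p^{-2})$, it belongs to the list
$$\{\omega:\zeta_\omega\le2Le^{\Lambda_*}Q(\omega)\}.$$
Site 2 can form this list, and its expected size is at most $2Le^{\Lambda_*}$. Take $b=\lceil\log_2(2Lp^2e^{\Lambda_*})\rceil$. Then another member of the list has the same label with probability at most $p^{-2}$.

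Site 2 therefore recovers $\omega^*$ and its final medians with probability $1-O(p^{-2})$. It reports $\tilde D_e=Y_e-(\hat\Sigma_2)_e$, with zero diagonal. By (6), the error is at most $3\eta+\epsilon\le\theta/3$. ∎

### Proof of Theorem 3

By Chernoff's inequality, the following hold with probability $1-O(p^{-2})$: $|V|\le2\rho p$; $|\mathcal G\cap V|\le s$; and every gene of $\mathcal G$ has at least $\rho\gamma m/2\ge\gamma s/4$ partners in $V$. These statements are automatic when $\rho=1$. By Lemma 3, the anchors are then exactly $\mathcal G\cap V$, except with probability $p^{-2}$. In particular, every differential gene has a partner among the anchors.

Fix a class $T$ and an anchor $a$. The nonnegative quantity $(e_a-w)^T\hat\Sigma_1(e_a-w)$ starts at one. Each regression step decreases it by more than $2\eta^2-\eta^2$. There are therefore at most $\eta^{-2}$ steps. The final $w$ is supported on $T$ and satisfies
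$$\|w\|_1\le1/\eta,\qquad\max_{i\in T}|(\hat\Sigma_1(e_a-w))_i|\le\eta.$$

Put $E=\hat\Sigma_1-\hat\Sigma_2-D$. Since $\|E\|_{\max}\le\eta^2$, every coordinate of $E(e_a-w)$ is at most $2\eta$ in absolute value. For $i\in T$ we conclude that
$$\big|(\hat\Sigma_2(e_a-w))_i+D_{ia}-(Dw)_i\big|\le3\eta=\theta/4. \tag{7}$$

If $i\notin\mathcal G$, then $D_{ia}=(Dw)_i=0$, so $i$ is never selected.

If $i$ is the only differential gene in $T$, then $(Dw)_i=D_{ii}w_i=0$. Taking $a$ to be a partner of $i$ in (7) shows that $i$ is selected. In each partition, $i$ shares its class with another differential gene with probability at most $1/3$. Hence all differential genes are selected, except with probability $p\,3^{-3L}\le p^{-2}$.

For the cost, note that $s\le CL$ and $|V|\le CpL/m$. By Lemma 3, the first message uses at most $C\{L^5+pL^8/(mn\theta^4)\}$ bits. The reply uses at most $CL^2$ bits. The last message describes at most $CmL^2$ regressions, each with at most $CL/\theta^2$ bits. ∎

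### Proof of Theorem 4

The first bound is (4). For the second, put $\ell=\lfloor m/2\rfloor$, $p'=\lfloor p/\ell\rfloor$ and $\tau=2\theta$.

*Reduction to latent variables.* Given a Gaussian vector $z\in\mathbb R^{p'}$ with unit variances, create $\ell$ genes $(z_a+\xi_i)/\sqrt2$ from each coordinate $z_a$. The $\xi_i$ are independent standard normals, and the remaining genes are pure noise. Each site can apply this transformation to each of its observations, using separate parts of the seed.

Suppose the two latent correlation matrices differ by $\tau$ at a single pair. Then
$$D=\pm\theta(\mathbf 1_S\mathbf 1_{S'}^T+\mathbf 1_{S'}\mathbf 1_S^T)$$
for disjoint sets $S,S'$ of size $\ell\ge m/3$, so Assumption 2 holds. By accuracy and Markov's inequality, the test $|\hat{\mathcal G}|\ge\ell$ distinguishes this case from equality with each error probability at most $1/10$. Append its answer to the transcript, which now has at most $b+1$ bits.

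*The latent family.* Let $k=\max\{1,\lfloor c_0/\tau^2\rfloor\}$, where $c_0\le1$ is a small absolute constant. By Lemma 6(v), we can choose $c_0$ so that a uniform matrix in $[-\tau/2,\tau/2]^{k\times k}$ has norm at most $1/4$ with probability at least $1/2$. For $k=1$ this is automatic. Let $\mathcal K$ be the set of matrices in this cube with norm at most $1/2$.

The assumptions give $2k\le\min(n,p')$ and $p'\ge p/m$. Set $J=\lfloor p'/(2k)\rfloor$. For $W=(W_1,\dots,W_J)\in\mathcal K^J$, take the latent correlation matrix to be block diagonal with blocks
$$\Omega_j=\begin{pmatrix}I&W_j\\W_j^T&I\end{pmatrix},$$
followed by an identity block if necessary. Let $I_e(W)$ be the Fisher information of $(R,\Pi)$ for coordinate $e$ of $W$, when both sites use $W$.

*A lower bound on the information.* Call a segment of length $\tau$ in coordinate direction $e$ *good* if it lies in $\mathcal K^J$. Label its endpoints $-$ and $+$. Let $P_{\sigma\sigma'}$ be the law of $(R,\Pi)$ when Site 1 uses endpoint $\sigma$ and Site 2 uses endpoint $\sigma'$.

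The pairs $(P_{--},P_{+-})$ and $(P_{-+},P_{++})$ are each at total variation distance at least $4/5$. Their squared Hellinger distances are therefore at least $1/4$.

Given $R$, the inputs producing a transcript $\pi$ form a product set. Its probability thus factors as $a_\sigma(\pi)a'_{\sigma'}(\pi)$. Summing the inequality
$$\sqrt{a_-a_+}\,\frac{a'_-+a'_+}2\ge\sqrt{a_-a_+a'_-a'_+}$$
over transcripts and averaging over $R$ gives
$$d_H^2(P_{--},P_{++})\ge\tfrac12\{d_H^2(P_{--},P_{+-})+d_H^2(P_{-+},P_{++})\}\ge\tfrac14.$$
By Lemma 4(a), the average of $I_e$ along a good segment is at least $2/\tau^2$.

Draw $W$ uniformly from $\mathcal K^J$, and let $e$ belong to block $j$. If $\|W_j\|\le1/4$, the segment through $W$ that crosses the cube in direction $e$ is good, because $\tau\le1/4$. So this segment is good with probability at least $1/2$. Conditional on a good segment, $W$ is uniform on it. Summing over the $Jk^2$ coordinates gives
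$$\sum_e\mathbb EI_e(W)\ge\frac{Jk^2}{\tau^2}\ge\frac{p'k}{4\tau^2}\ge\frac{cp}{m\theta^4}. \tag{8}$$

*An upper bound on the information.* Fix $W$. Write the pooled observations of block $j$ as $G_j\Omega_j^{1/2}$, where the $G_j$ are independent $2n\times2k$ standard Gaussian matrices. The score for $W_j$ is the upper right block of
$$\Omega_j^{-1/2}(G_j^TG_j-2nI)\Omega_j^{-1/2}.$$
Since $\|\Omega_j^{-1}\|\le2$,
$$\sum_eI_e(W)\le4\sum_j\mathbb E\big\|\mathbb E[G_j^TG_j-2nI\mid R,\Pi]\big\|_F^2. \tag{9}$$

Obtain $\bar G_j$ by clipping the singular values of $G_j$ at $4\sqrt n$. This is the Frobenius projection onto a convex set, so it is 1-Lipschitz. The map $F=(\bar G_j^T\bar G_j)_{j\le J}$ is therefore $8\sqrt n$-Lipschitz. Lemmas 6(iv) and 4(b) give
$$\mathbb E\|\mathbb E[F-\mathbb EF\mid R,\Pi]\|^2\le128n(b+1).$$

Since $2k\le n$, Lemma 6(iv) also gives $\mathbb P(\|G_j\|>4\sqrt n)\le e^{-n}$. By Cauchy–Schwarz,
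$$\sum_j\mathbb E\|G_j^TG_j-\bar G_j^T\bar G_j\|_F^2\le\sum_j\mathbb E\big[\|G_j\|_F^4\mathbf 1\{\|G_j\|>4\sqrt n\}\big]\le Cp(nk)^2e^{-n/2}\le1,$$
where the last step uses $CL\le n\le p$. Centering and conditioning can only reduce this second moment. Hence (9) is at most $Cn(b+1)$.

Comparison with (8) gives $b+1\ge cp/(mn\theta^4)$. Since $b\ge1$ by (4), the theorem follows. ∎

### Supporting lemmas

**Lemma 1** (Stable square roots). *Let $A,B$ be $q\times q$ correlation matrices, with $q\le p$. Then $\|H(A)-A\|_{\max}\le\eta$. If $\|A-B\|_{\max}\le\epsilon$, then*
$$\|H(A)^{1/2}-H(B)^{1/2}\|_F^2\le\Gamma_q.$$

*Proof.* Put $r=2L$, $\Psi(H)=\operatorname{tr}(H\log H)$ and $\varphi(W)=2qL\eta^{-2}\|W\|_r^2$. The eigenvalues of a correlation matrix have mean one and lie in $[0,q]$, so $0\le\Psi\le qL$. Comparing $H(A)$ with $A$ in (1) gives $\varphi(H(A)-A)\le qL+\eta^2\le2qL$. This proves the first claim.

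Write $H_1=H(A)$, $H_2=H(B)$ and $\bar H=(H_1+H_2)/2$. Let $x=\bar H-(A+B)/2$ and $y=(A-B)/2$. By Lemma 6(i) and convexity,
$$\begin{aligned}\varphi(\bar H-A)+\varphi(\bar H-B)&\le2\varphi(x)+2(r-1)\varphi(y)\\&\le\varphi(H_1-A)+\varphi(H_2-B)+2(r-1)\varphi(y).\end{aligned}$$
Also $\|y\|_r\le q^{2/r}\epsilon/2\le e\epsilon/2$. Comparing each approximate minimizer with $\bar H$ now gives
$$\Psi(H_1)+\Psi(H_2)-2\Psi(\bar H)\le2\eta^2+2(r-1)\varphi(y)\le\Gamma_q/2. \tag{10}$$

The left side equals $\sum_{h=1}^2\operatorname{tr}\{H_h(\log H_h-\log\bar H)\}$. Each term is finite because the range of $\bar H$ contains that of $H_h$. Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be the eigenpairs of $H_h$ and $\bar H$. Their traces agree, so the $h$th term equals
$$\sum_{i,j}\langle u_i,v_j\rangle^2\Big(\lambda_i\log\frac{\lambda_i}{\mu_j}-\lambda_i+\mu_j\Big).$$
The inequality $\log z\le z-1$ at $z=\sqrt{\mu_j/\lambda_i}$ shows that the bracket is at least $(\sqrt{\lambda_i}-\sqrt{\mu_j})^2$. Hence the $h$th term is at least $\|H_h^{1/2}-\bar H^{1/2}\|_F^2$. The two terms sum to at least $\frac12\|H_1^{1/2}-H_2^{1/2}\|_F^2$, and (10) completes the proof. ∎

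**Lemma 2** (Panel test). *Suppose $\epsilon\le\eta$. Algorithm 1 costs at most $CL^3(1+qL^2\epsilon^2/\theta^4)$ bits. With probability at least $1-p^{-6}$, it is negative if $\|A-B\|_{\max}\le\epsilon$ and positive if $\|A-B\|_{\max}\ge\theta-\epsilon$.*

*Proof.* We have $k\le Cp$, and each $y_t/\eta$ is an integer of size polynomial in $p$. The cost is thus at most $CML$, which gives the stated bound.

Apply Lemma 6(ii) to the sums and differences of rows of $H(A)^{1/2}$, and to the rows of $H(A)^{1/2}-H(B)^{1/2}$. Except with probability $O(p^{-8})$,
$$\|U_1U_1^T-H(A)\|_{\max}\le\eta,\qquad\delta^2:=\|U_1-U_2\|_F^2\le2\|H(A)^{1/2}-H(B)^{1/2}\|_F^2.$$
Condition on such a $\Phi$. The pairs $(d_t,Z_t)$ are i.i.d. and satisfy
$$\mathbb E\,d_tZ_t=U_1-U_2,\qquad\delta^2\le\mathbb Ed_t^2\le\delta^2+\eta^2,\qquad\|d_t\|_{\psi_2}^2\le C(\delta^2+\eta^2).$$
Since $M\ge C_2L$, Lemma 6(iii) gives $|\hat v-\mathbb Ed_t^2|\le(\delta^2+\eta^2)/2$, except with probability $p^{-10}$. It follows that $\hat v\le6\Gamma_q$ if $\delta^2\le2\Gamma_q$, and $\hat v>6\Gamma_q$ if $\delta^2>14\Gamma_q$.

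Suppose $\delta^2\le14\Gamma_q$. For any fixed $W$, Lemma 6(iii) gives
$$|\langle U'-U_1,W\rangle|\le C\sqrt{\Gamma_qL/M}\,\|W\|_F\le\frac{\|W\|_F}{5\sqrt k}, \tag{11}$$
except with probability $p^{-10}$. The same holds for $U''$, which is independent of $U'$.

Let $u_i,u_i',u_i''$ be the rows of $U_1,U',U''$. Applying (11) to all matrix units gives $\|u_i'-u_i\|\le1/5$. So $u_i$ and $u_i'$ have norm at most 2. Now write
$$\langle u_i',u_j''\rangle-\langle u_i,u_j\rangle=\langle u_i'-u_i,u_j\rangle+\langle u_i',u_j''-u_j\rangle.$$
Apply (11) to the first term, and conditionally on $U'$ to the second. The sum is at most $4/(5\sqrt k)\le\eta$ in absolute value. We have used $O(p^2)$ events in total. On their intersection, Lemma 1 gives
$$\|U'U''^T-A\|_{\max}\le3\eta. \tag{12}$$

If $\|A-B\|_{\max}\le\epsilon$, Lemma 1 gives $\delta^2\le2\Gamma_q$. Then $\hat v\le6\Gamma_q$, and (12) gives $\|U'U''^T-B\|_{\max}\le\theta/3$. The panel is negative.

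If $\|A-B\|_{\max}\ge\theta-\epsilon$, then either $\delta^2>14\Gamma_q$, or (12) gives $\|U'U''^T-B\|_{\max}\ge2\theta/3$. In both cases the panel is positive. ∎

**Lemma 3** (Panel screening). *Suppose $\|\hat\Sigma_1-\hat\Sigma_2-D\|_{\max}\le\epsilon\le\eta$. Let $1\le s\le p$ and fix $\kappa\in(0,1]$. Suppose $|\mathcal G\cap V|\le s$ and every gene of $\mathcal G\cap V$ has at least $\kappa s$ partners in $V$. Then Algorithm 2 returns $\mathcal G\cap V$ with probability at least $1-p^{-2}$. On every input its cost is at most $C_\kappa\{sL^4+|V|L^7/(n\theta^4)\}$.*

*Proof.* There are at most $C_\kappa sL$ panels, and they are tested only if their total size is at most $C_\kappa L|V|$. Lemma 2 gives the cost. By Chernoff's inequality, the size check fails with probability at most $p^{-3}$.

By Lemma 2 and a union bound, two statements hold except with probability $p^{-3}$. Every panel with at most one differential gene is negative, and every panel containing a pair of partners is positive.

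For $i\in V\setminus\mathcal G$, a panel contains $i$ and at least two differential genes with probability at most
$$\alpha(\alpha s)^2/2=\alpha\kappa^2/32.$$
For $i\in\mathcal G\cap V$, a panel contains $i$ and one of its partners with probability at least
$$\alpha(1-e^{-\alpha\kappa s})\ge\alpha\kappa^2/8.$$
Since $N\alpha\kappa^2\ge C_3L$, Chernoff's inequality places each count on the correct side of $N\alpha\kappa^2/16$, except with probability $p^{-4}$. A union bound over the genes finishes the proof. ∎

**Lemma 4** (Information in a transcript).

*(a) Suppose the data have a nondegenerate Gaussian law depending smoothly on $t\in[0,\tau]$, with score $s$. Let $\Pi$ be a finite-valued function of the data and $R$, and let $P_t$ be the law of $(R,\Pi)$. Its Fisher information is $I(t)=\mathbb E(\mathbb E[s\mid R,\Pi])^2$, and*
$$d_H^2(P_0,P_\tau)\le\frac\tau8\int_0^\tau I(t)\,dt.$$

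*(b) (Barnes, Han and Özgür, 2020.) Suppose $\mathbb Ee^{\langle u,Y\rangle}\le e^{v\|u\|^2/2}$ for all $u$, and $\Pi$ takes at most $2^b$ values. Then $\mathbb E\|\mathbb E[Y\mid\Pi]\|^2\le2vb$.*

*Proof.* (a) Fix $R$. The probability $p_t(\pi)$ of a transcript is either zero for all $t$ or positive for all $t$. In the latter case, $\partial_t\log p_t(\pi)=\mathbb E_t[s\mid R,\Pi=\pi]$. By Cauchy–Schwarz,
$$\big(\sqrt{p_\tau(\pi)}-\sqrt{p_0(\pi)}\big)^2\le\frac\tau4\int_0^\tau p_t(\pi)\{\partial_t\log p_t(\pi)\}^2dt.$$
Sum over $\pi$, average over $R$ and divide by two.

(b) Let $\mathcal E$ be an event of positive probability and put $y=\mathbb E[Y\mid\mathcal E]$. Jensen's inequality gives $e^{\langle u,y\rangle}\le e^{v\|u\|^2/2}/\mathbb P(\mathcal E)$. Taking $u=y/v$ yields $\|y\|^2\le2v\log\{1/\mathbb P(\mathcal E)\}$. Average over the values of $\Pi$, whose entropy is at most $b\log2$. ∎

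The following covering bound is known (Kushilevitz, Ostrovsky and Rabani, 2000; Alon and Klartag, 2017). We include a proof of the form used here.

**Lemma 5** (Nets). *For $2\le s\le p$ and $0<\delta<1$, there is a set $\mathcal N(s,\delta)$ of symmetric matrices with $\log|\mathcal N(s,\delta)|\le CsL/\delta^2$ such that every $s\times s$ correlation matrix is within $\delta$ of some member in all off-diagonal entries.*

*Proof.* Given $A$, draw $k=\lceil CL/\delta^2\rceil$ independent $N(0,A)$ vectors. Round their coordinates to adjacent integers, independently and without bias, to obtain $Y\in\mathbb Z^{s\times k}$. The off-diagonal entries of $YY^T/k$ have means $A_{ij}$. By Lemma 6(iii) and Markov's inequality, with positive probability they are all within $\delta$ of their means and $\sum_{i,t}|Y_{it}|\le2sk$. At most $2^{sk}\binom{3sk}{sk}\le2^{4sk}$ integer matrices satisfy the last condition. Take the corresponding matrices $YY^T/k$ as the net. ∎

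**Lemma 6** (Standard inequalities). *The constants here are absolute.*

*(i) (Ball, Carlen and Lieb, 1994.) For $r\ge2$,*
$$\|x+y\|_r^2+\|x-y\|_r^2\le2\|x\|_r^2+2(r-1)\|y\|_r^2.$$

*(ii) (Achlioptas, 2003.) For $\Phi$ as in Algorithm 1, a fixed $x$ and $0<\delta<1$,*
$$\mathbb P\big(\big|\|x^T\Phi\|^2-\|x\|^2\big|>\delta\|x\|^2\big)\le2e^{-ck\delta^2}.$$

*(iii) (Bernstein's inequality.) The average of $M\ge CL$ independent variables with sub-exponential norms at most $K$ is within $CK\sqrt{L/M}$ of its mean, with probability at least $1-p^{-10}$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.*

*(iv) A real $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{K^2/2}$. An $a\times a'$ standard Gaussian matrix has norm exceeding $\sqrt a+\sqrt{a'}+z$ with probability at most $e^{-z^2/2}$, for $z\ge0$.*

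*(v) A $k\times k$ matrix $W$ with independent centered entries bounded by $\tau$ satisfies $\mathbb E\|W\|\le C\tau\sqrt k$.*

Parts (iii)–(v) can be found in Vershynin (2018) and Boucheron, Lugosi and Massart (2013).
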